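# Optimal second-order integration of convex gradient flows via Hessian stability and randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many evaluations of the value, gradient and Hessian are needed to follow the gradient flow of a convex function with $M$-Lipschitz Hessian. The dimension and the norm of the Hessian are unrestricted. Let $G$ bound the initial gradient, let $T$ be the final time and $\varepsilon$ the tolerance, and put $\kappa=MGT^2$ and $n=GT/\varepsilon$. For $\kappa\ge1$ and large $n$, the deterministic complexity is $\min\{(\kappa n)^{1/2},n\}+(\kappa n)^{2/7}$, and the randomized complexity is $\min\{(\kappa n)^{2/5},\kappa^{2/11}n^{6/11}\}+(\kappa n)^{2/7}$. The exponent $2/11$ comes from a stability theorem. Along a backward Euler trajectory with step size $h$, the total relative variation of $I+h\nabla^2f$ is $O(\log(2T/h)+(MGTh)^{2/3})$, whereas Lipschitz continuity alone gives $MGTh$. The same bound limits how often a sufficiently accurate Nyström preconditioner must be recomputed.

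## 1. Introduction

We study the numerical solution of the gradient flow
$$\dot\theta(t)=-\nabla f(\theta(t)),\qquad \theta(0)=\theta_0, \tag{1.1}$$
where $f\in C^2(\mathbb R^d)$ is convex and
$$\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|,\qquad \|\nabla f(\theta_0)\|\le G. \tag{1.2}$$
The Hessian itself need not be bounded, so (1.1) may be arbitrarily stiff.

Scalar auxiliary variable (SAV) schemes [19, 11] turn discretizations of (1.1) into optimization methods intended for large step sizes. Sagawa, Furihata and Miyatake [18] place a Nyström approximation of the Hessian in the linear operator of such a scheme, and they reuse it until an energy deviation grows. Their experiments benefit from both large steps and reuse. Their analysis, however, needs steps below the reciprocal of the Lipschitz constant of $\nabla f$, and it does not estimate how long an approximation can be reused. This leaves two questions. How few steps can a scheme with curvature information take and still follow the flow? How long does a Hessian remain valid along the way?

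The second question turns out to be the key to the first. For the task of computing $\theta(T)$ within $\varepsilon$, set
$$\kappa=MGT^2,\qquad n=GT/\varepsilon .$$
For $\kappa\ge1$ and large $n$, we prove that the optimal numbers of evaluations, in the worst case over $d$ and up to logarithmic factors, are as follows.

| Range | Deterministic | Randomized |
|---|---|---|
| $1\le\kappa\le n^{2/3}$ | $(\kappa n)^{1/2}$ | $(\kappa n)^{2/5}$ |
| $n^{2/3}\le\kappa\le n$ | $(\kappa n)^{1/2}$ | $\kappa^{2/11}n^{6/11}$ |
| $n\le\kappa\le n^{5/2}$ | $n$ | $\kappa^{2/11}n^{6/11}$ |
| $\kappa\ge n^{5/2}$ | $(\kappa n)^{2/7}$ | $(\kappa n)^{2/7}$ |

The lower bounds cover linearly implicit, exponential and SAV schemes, with exact or sketched Hessians. The two middle randomized entries require a new method. For $\kappa=n^{3/2}$, for instance, backward Euler and the classical randomized rate both give $n$ evaluations, while the optimum is $n^{9/11}$.

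Several ingredients are known.

- The orders $n^{1/2}$ and $n^{2/5}$ are those of nonstiff initial value problems, due to Kacewicz [9] and to Heinrich and Milla [8]. Their constants depend on the Lipschitz constant of the vector field.
- Backward Euler has first order uniformly in the stiffness [17, 15]. These results count implicit solves rather than evaluations.
- The exponent $2/7$ is that of second-order convex minimization [13, 3, 10, 7], which does not require following a trajectory.
- Hessian reuse in minimization is studied in [6, 5, 1, 12]. The basic estimate is that the Hessian changes by at most $M$ times the distance travelled. Theorem 4.2 improves the accumulated estimate along convex flows to its $2/3$ power, plus a logarithm.

Section 2 fixes the model and treats the classical methods. Section 3 introduces the randomized method. Section 4 proves the stability theorem and the upper bounds, and Section 5 proves the lower bounds. Section 6 concludes.

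Vector norms are Euclidean, matrix norms are spectral, and $\|y\|_A^2=y^\top Ay$. The symbol $\preceq$ is the Loewner order. The letters $c,C$ stand for positive absolute constants that may change from line to line.

## 2. Preliminaries: implicit steps and perturbed trajectories

### 2.1. Computational model

An evaluation at $x$ returns $f(x)$, $\nabla f(x)$ and $\nabla^2f(x)$. An algorithm knows $d,\theta_0,M,G,T,\varepsilon$ and chooses its evaluation points adaptively. All other computation is free. Its output must lie within $\varepsilon$ of $\theta(T)$, with probability at least $2/3$ if it is randomized. Let $Q_{\rm det}$ and $Q_{\rm ran}$ be the smallest budgets that suffice for every $d$ and every convex $f$ satisfying (1.2). Put
$$\Phi_{\rm det}=\min\{(\kappa n)^{1/2},n\}+(\kappa n)^{2/7},\qquad 
\Phi_{\rm ran}=\min\{(\kappa n)^{2/5},\kappa^{2/11}n^{6/11}\}+(\kappa n)^{2/7}.$$
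We assume $\kappa\ge1$ and $n\ge n_0$, where $n_0$ is an absolute constant.

When counting evaluations we replace $f$ by $x\mapsto f(\theta_0+GTx)/(G^2T)$. This gives $\theta_0=0$, $G=T=1$, $M=\kappa$ and $\varepsilon=1/n$.

Write $S_t$ for the flow map and $J_s=(I+s\nabla f)^{-1}$ for the backward Euler map. Define
$$\sigma(x)=\|\nabla f(x)\|^2,\qquad D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$
Thus $D$ is the deviation of the energy from its linear prediction. Both $S_t$ and $J_s$ are nonexpansive, and $\sigma$ does not increase along the flow [4].

### 2.2. Trajectories are nearly straight

A *descent path* from $x$ to $z$ is a finite concatenation of exact flow segments and backward Euler steps. Its *drop* is $\sigma(x)-\sigma(z)$.

**Lemma 2.1.** (i) For all $u,z$ and $s>0$, we have $\sigma(J_su)\le\sigma(z)+\|u-z\|^2/s^2$.

(ii) Suppose a descent path from $x$ to $z$ has duration $t$, drop $\omega$, and implicit steps of size at most $s$. Then
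$$\|z-S_tx\|^2\le s^2\omega/2,\qquad D(z,x)\le t\omega/2,\qquad \|z-x+t\nabla f(x)\|^2\le t^2\omega .$$

The first estimate in (ii) is that of [15].

*Proof.* (i) Put $p=J_su$ and $w=\nabla f(p)-\nabla f(z)$. Monotonicity gives $s\langle w,\nabla f(p)\rangle\le\langle w,u-z\rangle$. Hence
$$\sigma(p)-\sigma(z)+\|w\|^2\le 2\langle w,u-z\rangle/s\le\|w\|^2+\|u-z\|^2/s^2 .$$
In particular, $\sigma$ does not increase along a descent path.

(ii) Interpolate an implicit step $z_1=J_{s'}z_0$ linearly by $z(\cdot)$, and let $\theta$ be the flow from $x$. Convexity gives $\frac{d}{dt}\frac12\|z-\theta\|^2\le D(z,z_1)$. The integral of the right-hand side over the step is at most $s'D(z_0,z_1)/2$, and
$$D(z_0,z_1)\le s'\langle\nabla f(z_0)-\nabla f(z_1),\nabla f(z_1)\rangle\le \tfrac{s'}2(\sigma(z_0)-\sigma(z_1)).$$
Flow segments do not increase the error, so summation proves the first estimate.

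Let $-v$ be the velocity of the path and $g=\nabla f(x)$. Since $f(z)-f(x)\le-\int\|v\|^2$,
$$D(z,x)\le\int\langle g-v,v\rangle=\tfrac12\int(\|g\|^2-\|v\|^2)-\tfrac12\int\|v-g\|^2 . \tag{2.1}$$
The other two estimates follow from $\|v\|^2\ge\sigma(z)$, $D\ge0$ and the Cauchy–Schwarz inequality. ∎

For $0<\tau\le h$ and arbitrary vectors $\zeta_j$, a *perturbed trajectory* is a sequence
$$x_{j+1}=J_\tau(S_{h-\tau}x_j+\zeta_j),\qquad j\ge0. \tag{2.2}$$
Backward Euler is the case $\tau=h$, $\zeta_j=0$. Define
$$\omega_j=\sigma(x_j)-\sigma(x_{j+1})+2\|\zeta_j\|^2/\tau^2,\qquad \Omega_{a,b}=\sum_{j=a}^{b-1}\omega_j,\qquad \Omega=\sum_{j\ge0}\omega_j .$$
Lemma 2.1(i) and telescoping give
$$\omega_j\ge\|\zeta_j\|^2/\tau^2,\qquad \Omega\le\sigma(x_0)+2\sum_j\|\zeta_j\|^2/\tau^2. \tag{2.3}$$

**Lemma 2.2.** For $a<b$ and $t=(b-a)h$,
$$D(x_b,x_a)\le2t\,\Omega_{a,b},\qquad \|x_b-x_a+t\nabla f(x_a)\|\le4t\sqrt{\Omega_{a,b}} .$$

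*Proof.* Put $g=\nabla f(x_a)$. Let $v$ equal $\nabla f$ along the flow segments, and $\nabla f(x_{j+1})$ during the implicit part of step $j$. Then $x_b-x_a=-\int v+\sum\zeta_j$. Inequality (2.1) holds with the additional terms
$$\langle\nabla f(x_{j+1})-g,\zeta_j\rangle\le\tfrac\tau4\|\nabla f(x_{j+1})-g\|^2+\|\zeta_j\|^2/\tau .$$
During step $j$, Lemma 2.1(i) gives $\|v\|^2\ge\sigma(x_{j+1})-\|\zeta_j\|^2/\tau^2$. Hence $\|g\|^2-\|v\|^2\le\Omega_{a,b}$, and by (2.3),
$$D(x_b,x_a)+\tfrac14\int\|v-g\|^2\le\tfrac32t\,\Omega_{a,b}.$$
It remains to note that $\sum\|\zeta_j\|\le t\sqrt{\Omega_{a,b}}$ and $\sqrt6+1<4$. ∎

We call $p$ a *$\vartheta$-solution* for $J_su$ if $\|p+s\nabla f(p)-u\|\le\vartheta$. In that case $p=J_s(u+r)$ with $\|r\|\le\vartheta$.

**Lemma 2.3.** From a starting point at an unknown distance $R$ from $J_su$, a $\vartheta$-solution can be found deterministically with at most
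$$C(1+MsR)^{2/7}\log\bigl(2+1/(Ms\vartheta)\bigr)$$
evaluations.

*Proof.* We use Theorem 5 of Kovalev and Gasnikov [10]. For a convex function with $M$-Lipschitz Hessian, started within a given distance $r$ of a minimizer, their method reaches objective gap $\delta$ in $O(1+(Mr^3/\delta)^{2/7})$ evaluations.

Apply it to the $s^{-1}$-strongly convex function $f+\|\cdot-u\|^2/(2s)$ with $\delta=r^2/(8s)$. This halves the distance bound at cost $O(1+(Msr)^{2/7})$. Once $r\le r_0=1/(Ms)$, a Newton step halves the distance bound and leaves a residual of at most $2r$. Run this procedure for the guesses $r=r_0,2r_0,4r_0,\dots$, each with its stated budget, until the residual is at most $\vartheta$. Summing the budgets gives the bound. ∎

### 2.3. The reach of the classical methods

**Proposition 2.4.** We have $Q_{\rm det}\le C\Phi_{\rm det}\log n$. If $\kappa\le n^{2/3}$, then $Q_{\rm ran}\le C(\kappa n)^{2/5}$.

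*Proof.* *Backward Euler.* Take $N=\lceil2n\rceil$ steps of size $h=1/N$. Compute an $h^2$-solution at each step, starting from $x_j-h\nabla f(x_j)$. The final error is at most $h/\sqrt2+Nh^2\le1/n$, and $\Omega\le3$. By Lemma 2.2, the starting distance at step $j$ is at most $4h\sqrt{\omega_j}+h^2$. Lemma 2.3 and Hölder's inequality bound the total cost by
$$C\bigl(n+(\kappa n)^{2/7}\bigr)\log n. \tag{2.4}$$

*Taylor flows.* Follow the gradient flow of the quadratic Taylor polynomial $q$ at an anchor point. Make the current point the new anchor whenever its distance from the old one is at least $r$. Then $\delta=(\nabla f-\nabla q)(x)$ satisfies $\|\delta\|\le\kappa r^2/2$. If $r\ge4/n$ and the error $e=x-\theta$ stays below $1/n$, successive anchors are at least $r/2$ apart in time, because $\|\dot\theta\|\le1$.

Monotonicity gives $\|e\|\le\kappa r^2/2$ on $[0,1]$. For $\kappa\le n/16$, the choice $r=(\kappa n)^{-1/2}$ therefore succeeds at cost $C(\kappa n)^{1/2}$. For larger $\kappa$, use (2.4).

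For the randomized bound, add jumps $x\mapsto x-r\delta$ at the times of a Poisson process of rate $1/r$. The drift of $\|e\|^2$ is
$$-2\langle e,\nabla f(x)-\nabla f(\theta)\rangle+r\|\delta\|^2\le\kappa^2r^5/4 .$$
Thus $\|e\|^2+(1-t)\kappa^2r^5/4$, stopped when $\|e\|$ reaches $1/n$, is a nonnegative supermartingale. With $r=(2\kappa n)^{-2/5}\ge4/n$, that level is reached with probability at most $1/16$. Abort when the number of anchors exceeds $1+2/r$ or the number of jumps exceeds $10/r$. The success probability remains above $2/3$. ∎

Neither method reaches $\kappa^{2/11}n^{6/11}$. Taylor flows use only the distance from the anchor, and backward Euler gains nothing from the smoothness of the Hessian.

## 3. A randomized linearized method guided by the energy deviation

We fix an integer $N\le n$ and set
$$h=1/N,\qquad \tau=1/(20n),\qquad P=\lceil\log_2n\rceil+8,\qquad \vartheta=h^{3/2}\tau/2 .$$
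Each step forms a nearly unbiased estimate of $S_{h-\tau}x_j$ and then applies $J_\tau$. The short implicit step prevents the sampling noise from creating large gradients.

### 3.1. Local approximations

At the current point $x$, write $g=\nabla f(x)$ and $B=\nabla^2f(x)$. Define the smoothed energy deviation
$$E(x)=\min_p e_x(p),\qquad e_x(p)=D(p,x)+\frac{\|p-x+4hg\|^2}{4h}.$$
The minimizer is $J_{2h}(x-2hg)$. Compute a $\vartheta$-solution $p$, starting from $x-4hg$, and put $\bar\omega=h+e_x(p)/h$. Strong convexity gives $e_x(p)\le E(x)+\vartheta^2/(4h)$, so
$$h+E(x)/h\le\bar\omega\le2h+E(x)/h. \tag{3.1}$$
Let $z(t)=x+t(p-x)/(4h)$. For each integer $k\ge1$ we construct three points.

- **Linearized flow.** Let $\gamma_k$ be the piecewise linear interpolant of $\nabla f(z(t))$ at $k+1$ equispaced nodes of $[0,h]$. Solve
$$\dot X=-\gamma_k(t)-B(X-z(t)),\qquad X(0)=x,$$
and put $X_k=X(h-\tau)$.
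- **Safeguard.** Let $Z_k$ be the result of $k$ backward Euler steps of size $s=(h-\tau)/k$ from $x$. For step $i$, compute an $h^{3/2}/(2k^2)$-solution starting from $x-isg$.
- **Combination.** Let $Y_k$ be the projection of $X_k$ onto the closed ball with center $Z_k$ and radius $2h\sqrt{\bar\omega}/k$.

### 3.2. Removing the bias

We combine the $Y_k$ by randomized telescoping, as in Rhee and Glynn [16]. The energy deviation selects the coarsest level.

**Algorithm 3.1.** Set $x_0=0$. For $j=0,\dots,N-1$:

1. Compute $p$ and $\bar\omega$ at $x_j$, and set $k_i=2^i\lceil\bar\omega/h\rceil$ for $0\le i\le P$.
2. Draw independent Bernoulli variables $b_i$ with means $2^{-i}$, for $1\le i\le P$.
3. Computing only the terms that occur, form
$$\hat u_j=Y_{k_0}+\sum_{i=1}^P2^ib_i\,(Y_{k_i}-Y_{k_{i-1}}).$$
4. Let $x_{j+1}$ be a $\vartheta$-solution for $J_\tau\hat u_j$, starting from $x_j-h\nabla f(x_j)$.

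Return $x_N$.

### 3.3. Remarks

The linearized flow is accurate when the Hessian changes little during the step, relative to $B+h^{-1}I$. The algorithm never tests this condition. The projection limits the damage when it fails, and the next section shows that it holds on average.

## 4. Convergence analysis

### 4.1. Stability of the Hessian along a perturbed trajectory

Put $A(x)=I+h\nabla^2f(x)$ and $R(x)=A(x)^{-1}$. The following lemma shows that $R$ is almost concave wherever $f$ is almost affine. It is a quantitative form of a harmonic-mean inequality familiar from the theory of convex envelopes [2].

**Lemma 4.1.** Let $z=(x+y)/2$ and $\mathcal J=\frac12(f(x)+f(y))-f(z)$. Then
$$R(z)\succeq\frac{R(x)+R(y)}{2(1+\delta)},\qquad \delta=6h(M^2\mathcal J)^{1/3}.$$

*Proof.* Let $\|a\|,\|b\|\le1$ and $w=(a+b)/2$. Add the two convexity inequalities
$$f(z\pm\rho w)\le\tfrac12f(x\pm\rho a)+\tfrac12f(y\pm\rho b)$$
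and expand to second order. This gives
$$w^\top\nabla^2f(z)w\le\tfrac12a^\top\nabla^2f(x)a+\tfrac12b^\top\nabla^2f(y)b+2\mathcal J/\rho^2+\tfrac23M\rho .$$
The infimum over $\rho>0$ of the last two terms is at most $3(M^2\mathcal J)^{1/3}$. By homogeneity and $A\succeq I$, all vectors $a,b$ satisfy
$$\|w\|_{A(z)}^2\le\tfrac{1+\delta}2\bigl(\|a\|_{A(x)}^2+\|b\|_{A(y)}^2\bigr).$$
Choose $a=R(x)v$ and $b=R(y)v$ for arbitrary $v$. With $\bar R=(R(x)+R(y))/2$, we obtain $\bar RA(z)\bar R\preceq(1+\delta)\bar R$, which is the claim. ∎

For a perturbed trajectory, let $\eta_j$ be the least number in $[0,1]$ such that
$$(1-\eta_j)A(y)\preceq A(y')\qquad\text{for all }y,y'\text{ on the segment }[x_j,x_{j+1}].$$

**Theorem 4.2.** Let $f$ be convex with $M$-Lipschitz Hessian. Every perturbed trajectory (2.2) with $\Omega<\infty$ satisfies, for every $N\ge1$,
$$\sum_{j<N}\eta_j\le C\Bigl(\log(2N)+\bigl(MNh^2\sqrt\Omega\bigr)^{2/3}\Bigr).$$

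*Proof.* Step 1 transfers Lemma 4.1 to the trajectory. Step 2 passes from second to first differences, as in Marchaud's inequality. Step 3 sums the result.

*Step 1.* Let $x(t)$ be the piecewise linear curve with $x(jh)=x_j$, and write $R_t=R(x(t))$. Fix $a<b$ and $\ell=(b-a)h$. By Lemma 2.2 and convexity, every $t\in[ah,bh]$ satisfies
$$D(x(t),x_a)\le2\ell\,\Omega_{a,b},\qquad \|x(t)-x_a+(t-ah)\nabla f(x_a)\|\le4\ell\sqrt{\Omega_{a,b}} .$$
For $t,t'$ in this interval, the pair $x(t),x(t')$ therefore has $\mathcal J\le2\ell\,\Omega_{a,b}$. Its midpoint lies within $8\ell\sqrt{\Omega_{a,b}}$ of $x((t+t')/2)$. Lemma 4.1 and the inequality $A(y)\preceq(1+hM\|y-y'\|)A(y')$ yield
$$R_{(t+t')/2}\succeq(1-\delta_{a,b})\frac{R_t+R_{t'}}2,\qquad 
\delta_{a,b}=Ch\Bigl((M^2\ell\,\Omega_{a,b})^{1/3}+M\ell\sqrt{\Omega_{a,b}}\Bigr). \tag{4.1}$$

*Step 2.* Take $t,t'\in[jh,(j+1)h]$ and an integer $\nu\ge0$ with $2^\nu\le j$. Put $t_i=t+2^i(t'-t)$ for $0\le i\le\nu$. These times are nonnegative, and $t_i$ is the midpoint of $t$ and $t_{i+1}$. For $v\ne0$ define
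$$\alpha_i=\Bigl(1-\frac{v^\top R_{t_i}v}{v^\top R_tv}\Bigr)_+\le1 .$$
By (4.1), $\alpha_i\le\delta_j^{(i)}+\alpha_{i+1}/2$ for $i<\nu$, where $\delta_j^{(i)}=\delta_{j-2^{i+1},\,j+1+2^{i+1}}$. Since $v,t,t'$ are arbitrary,
$$\eta_j\le2^{-\nu}+\sum_{i<\nu}2^{-i}\delta_j^{(i)}. \tag{4.2}$$

*Step 3.* Put $q=Mh^2\sqrt{\Omega/N}$, so that $Nq^{2/3}=(MNh^2\sqrt\Omega)^{2/3}$. If $q\ge1$, the claim is trivial. For fixed $i$, each $\omega_l$ occurs in at most $C2^i$ of the numbers $\delta_j^{(i)}$. Hölder's inequality gives
$$\sum_{2^{i+1}\le j<N}\delta_j^{(i)}\le CN\bigl(2^{2i/3}q^{2/3}+2^{3i/2}q\bigr).$$
Use $\eta_0\le1$, and for $j\ge1$ apply (4.2) with depth $\min\{\nu,\lfloor\log_2j\rfloor\}$. Then
$$\sum_{j<N}\eta_j\le C\log(2N)+CN\bigl(2^{-\nu}+q^{2/3}+2^{\nu/2}q\bigr).$$
Choose $2^\nu$ within a factor two of $q^{-2/3}$, or let $\nu\to\infty$ if $q=0$. ∎

**Corollary 4.3 (Hessian reuse).** Let $f$ be convex and satisfy (1.2). Let $x_0=\theta_0,x_1,\dots,x_N$ be the backward Euler iterates with step size $h=T/N$. They can be divided into at most
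$$C\bigl(\log(2N)+(MGTh)^{2/3}\bigr)$$
consecutive groups with the following property. If $x_a$ is the first point of a group and $0\preceq\tilde H\preceq\nabla^2f(x_a)\preceq\tilde H+h^{-1}I$, then
$$\tfrac12(I+h\tilde H)\preceq I+h\nabla^2f(x_j)\preceq4(I+h\tilde H)$$
throughout that group.

Any Nyström approximation of $\nabla^2f(x_a)$ with spectral error at most $1/h$ is such an $\tilde H$.

*Proof.* Here $\Omega\le G^2$. Start a new group at the first $b$ with $\sum_{j=a}^{b-1}\eta_j>1/2$. There are at most $1+2\sum\eta_j$ groups. Within a group $\prod(1-\eta_j)\ge1/2$, so $\frac12A(x_a)\preceq A(x_j)\preceq2A(x_a)$. Finally, $I+h\tilde H\preceq A(x_a)\preceq2(I+h\tilde H)$. ∎

### 4.2. Result for the proposed method

We first show that the energy deviation controls all short descent paths.

**Lemma 4.4.** Every descent path from $x$ of duration at most $h$ has drop at most $8E(x)/(3h)$. Along a perturbed trajectory, $E(x_j)\le72h\,\Omega_{j,j+4}$.

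*Proof.* Extend the path to duration $h$, and let it end at $z$ with drop $\omega$. The function
$$\phi(t)=\min_p\{D(p,x)+\|p-x+tg\|^2/(4h)\}$$
is convex and nonnegative. At $t=3h$ the minimizer is $p_*=J_{2h}(x-hg)$, and
$$\phi'(3h)=\langle g,g-\nabla f(p_*)\rangle\ge\tfrac12(\sigma(x)-\sigma(p_*)).$$
Lemma 2.1 gives $\sigma(p_*)\le\sigma(z)+\omega/4$. Hence $E(x)=\phi(4h)\ge h\phi'(3h)\ge3h\omega/8$.

For the second claim, insert $p=x_{j+4}$ into $e_{x_j}$ and apply Lemma 2.2. ∎

In the setting of subsection 3.1, put $A=I+hB$. Let $\mathcal K$ be the convex set of points within $2h\sqrt{\bar\omega}$ of the segment $[x,x-hg]$. It contains $z(t)$ for $0\le t\le h$. By Lemmas 2.1 and 4.4, it also contains $S_tx$ for these $t$. Define
$$\mu=\max\Bigl\{h(M^2h\bar\omega)^{1/3},\ \sup_{y\in\mathcal K}h\|A^{-1/2}(\nabla^2f(y)-B)A^{-1/2}\|\Bigr\}.$$

**Lemma 4.5.** For every $k\ge1$,
$$\|Y_k-S_{h-\tau}x\|\le\frac{4h\sqrt{\bar\omega}}k,\qquad 
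\|Y_k-S_{h-\tau}x\|^2\le C\min\{\mu,1\}\frac{h^2\bar\omega}k .$$

*Proof.* By Lemmas 2.1 and 4.4, exact backward Euler has error at most $h\sqrt{4\bar\omega/3}/k$. Inexact solves add at most $h^{3/2}/(2k)\le h\sqrt{\bar\omega}/(2k)$. So the ball defining $Y_k$ contains $S_{h-\tau}x$. This proves the first bound, and the second when $\mu\ge1/2$. It also shows that $Y_k$ is at least as accurate as $X_k$. Assume now that $\mu<1/2$.

*Step 1: interpolation.* The convex function $\varphi(t)=D(z(t),x)$ satisfies $\varphi(0)=\varphi'(0)=0$ and $\varphi(4h)\le h\bar\omega$. Hence $\varphi'(h)\le\bar\omega$. With nodes $t_i=ih/k$, the numbers
$$\mathcal J_i=\tfrac hk\bigl(\varphi'(t_i)-\varphi'(t_{i-1})\bigr)$$
therefore sum to at most $h\bar\omega/k$. On $[t_{i-1},t_i]$, the linear interpolant of $f\circ z$ exceeds $f\circ z$ by at most $\mathcal J_i$.

For any vector $w$, apply convexity of $t\mapsto f(z(t)+w)$ on this interval and expand in $w$. This gives
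$$\langle\nabla f(z(t))-\gamma_k(t),w\rangle\le\mathcal J_i+\frac\mu h\|w\|_A^2+\frac M3\|w\|^3 .$$
If $\|w\|_A^2=h\mathcal J_i/\mu$, the right-hand side is at most $3\mathcal J_i$, because $\mu^3\ge M^2h^3\mathcal J_i$. Thus $\|\nabla f(z(t))-\gamma_k(t)\|_{A^{-1}}^2\le9\mu\mathcal J_i/h$. When $\mathcal J_i=0$, the same follows by letting $w\to0$. Consequently,
$$\int_0^h\|\nabla f(z)-\gamma_k\|_{A^{-1}}^2\,dt\le9\mu h\bar\omega/k^2. \tag{4.3}$$

*Step 2: linearization.* Let $y=S_tx-z(t)$, so that $\|y\|^2\le Ch^2\bar\omega$. The definition of $\mu$ and Lemmas 2.1 and 4.4 give
$$\tfrac14y^\top(B-\mu A/h)y\le f(S_tx)+f(z(t))-2f\Bigl(\frac{S_tx+z(t)}2\Bigr)\le D(S_tx,x)+\varphi(t)\le Ch\bar\omega .$$
Since $\mu<1/2$, it follows that $\|y\|_A^2\le Ch^2\bar\omega$. Therefore
$$\|\nabla f(S_tx)-\nabla f(z(t))-By\|_{A^{-1}}^2\le(\mu/h)^2\|y\|_A^2\le C\mu^2\bar\omega. \tag{4.4}$$

*Step 3: stability.* The error $e=X(t)-S_tx$ solves $\dot e=-Be+r$, where $r$ is the sum of the vectors in (4.3) and (4.4). Young's inequality gives
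$$\tfrac d{dt}\|e\|^2\le\|e\|^2/h+h\|r\|_{A^{-1}}^2 .$$
Hence $\|X_k-S_{h-\tau}x\|^2\le Ch^2\bar\omega(\mu/k^2+\mu^2)$. Combine this with the first bound, using $\min\{\mu^2,k^{-2}\}\le\mu/k$. ∎

**Theorem 4.6.** For $\kappa\ge1$ and $n\ge n_0$, we have $Q_{\rm ran}\le C\Phi_{\rm ran}\log^3n$.

*Proof.* By Proposition 2.4 we may assume $\kappa\ge n^{2/3}$. Put
$$N=\lceil C_0\kappa^{2/11}n^{6/11}\log n\rceil$$
with a large constant $C_0$. If $N>n$, then (2.4) proves the claim. Otherwise run Algorithm 3.1, and note that $\kappa h^{5/2}\le1$.

The iterates form a perturbed trajectory with $\zeta_j=\hat u_j+r_j-S_{h-\tau}x_j$, where $\|r_j\|\le\vartheta$. For the analysis, continue it with $\zeta_j=0$ for $j\ge N$. Let $\bar\omega_j$ and $\mu_j$ be the values of $\bar\omega$ and $\min\{\mu,1\}$ at $x_j$. Write $\mathbb E_j$ for expectation given the history up to $x_j$.

*Step 1: one step.* We have $\mathbb E_j\hat u_j=Y_{k_P}$. The conditional variance of $\hat u_j$ is at most $\sum_i2^i\|Y_{k_i}-Y_{k_{i-1}}\|^2$. Since $k_0\ge\max\{1,\bar\omega_j/h\}$, Lemma 4.5 gives
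$$\|\mathbb E_j\zeta_j\|\le h^{3/2}\tau,\qquad 
\mathbb E_j\|\zeta_j\|^2\le CPh^3\mu_j+h^3\tau^2,\qquad 
\|\zeta_j\|\le CPh^{3/2}. \tag{4.5}$$
The last bound holds for every outcome.

*Step 2: total variance.* By (3.1) and Lemma 4.4, $\sum_{j<N}\bar\omega_j\le C(1+\Omega)$. By Lemma 2.2, the set $\mathcal K$ at $x_j$ lies within $Ch\sqrt{\bar\omega_j+\omega_j}$ of $[x_j,x_{j+1}]$. Using Lipschitz continuity of the Hessian and $\min\{s,1\}\le s^{2/3}$, we obtain, for every outcome,
$$\mu_j\le C\eta_j+C\bigl(\kappa^2h^4(\bar\omega_j+\omega_j)\bigr)^{1/3}.$$
Theorem 4.2 and Hölder's inequality now give
$$\sum_{j<N}\mu_j\le C\bigl(\log n+(\kappa h)^{2/3}\bigr)(1+\Omega).$$
Let $V=\tau^{-2}\,\mathbb E\sum_j\|\zeta_j\|^2$, which is finite by (4.5). By (2.3), $\mathbb E\Omega\le1+2V$. Hence
$$V\le CPn^2h^3\bigl(\log n+(\kappa h)^{2/3}\bigr)(1+V)+h^2 .$$
Since $\kappa^{2/11}n^{6/11}\ge n^{2/3}$, the coefficient of $1+V$ is at most $1/4$ for large $C_0$. Thus $V\le1$ and $\mathbb E\Omega\le3$.

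*Step 3: global error.* Let $\bar x_j$ be the trajectory (2.2) from $0$ with all perturbations zero. Lemma 2.1 gives $\|\bar x_N-\theta(1)\|\le\tau$. Nonexpansiveness and (4.5) yield
$$\mathbb E\|x_{j+1}-\bar x_{j+1}\|^2\le(1+h)\,\mathbb E\|x_j-\bar x_j\|^2+h^2\tau^2+\mathbb E\|\zeta_j\|^2 .$$
Therefore $\mathbb E\|x_N-\bar x_N\|^2\le6\tau^2$. The final error exceeds $20\tau=1/n$ with probability at most $6/361$.

*Step 4: cost.* By (4.5), $\Omega$ and all $k_i$ are bounded by a fixed power of $n$ for every outcome. So each logarithm arising from Lemma 2.3 is $O(\log n)$. There are three kinds of implicit solve.

- The solve for $p$ has step size $2h$ and starting distance at most $2h\sqrt{\bar\omega_j}$.
- The solve for $x_{j+1}$ has step size $\tau$ and starting distance at most $4h\sqrt{\omega_j}+\vartheta$.
- Each solve within $Z_k$ has step size $s\le h/k_0$ and starting distance $R\le3h\sqrt{\bar\omega_j}$.

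Since $\kappa h^{5/2}\le1$, the first two cost at most $C(1+(\bar\omega_j+\omega_j)/h)\log n$. The third has $\kappa sR\le3$, so computing $Y_k$ costs at most $Ck\log n$. The expected cost of $\hat u_j$ is then at most $CPk_0\log n$.

The expected total is at most $CN(1+\mathbb E\Omega)\log^2n\le CN\log^2n$. Aborting at ten times this bound leaves success probability above $2/3$. ∎

## 5. Lower bounds

In both constructions a coordinate $\xi$ acts as a clock. Divide $[0,1/4)$ into $W$ half-open windows of length $\ell=1/(4W)$. Fix a smooth function $\beta$ with compact support in $(0,1)$ and values in $[0,1]$, equal to one on $[1/3,2/3]$. Let $\beta_i(\xi)=\beta(\xi/\ell-i+1)$, and call the middle third of a window its *plateau*.

We will always have $1/2\le\dot\xi\le5/4$ while $\xi\in[0,1/4]$. The flow then crosses every plateau before time $1/2$ and spends at least $\ell/4$ in each.

### 5.1. Deterministic algorithms

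**Proposition 5.1.** We have $1+Q_{\rm det}\ge c\min\{(\kappa n)^{1/2},n\}$.

*Proof.* Run an algorithm with at most $N\ge1$ evaluations on $f_0=\frac12(\xi-1)^2+\frac12y^2$, and take $W=2N$. The set $U$ of windows containing no evaluation has at least $N$ elements. Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[-1,1]$. Define
$$f_\pm=f_0\mp a\,y\,\chi(y/\ell)\sum_{i\in U}\beta_i(\xi),\qquad a=c\min\{\ell,\kappa\ell^2\}.$$
The second and third derivatives of the perturbation are bounded by $Ca/\ell$ and $Ca/\ell^2$. For small $c$, both functions are admissible, and the algorithm returns the same output for both.

The flow of $f_+$ satisfies $\dot y=-y+a\sum_{i\in U}\beta_i$ and $0\le y\le a$, and it obeys the stated bound on $\dot\xi$. Hence $y(1)\ge e^{-1}aN\ell/4\ge ca$. The flow of $f_-$ is its mirror image. Success on both requires $1/n\ge ca$. ∎

### 5.2. Randomized algorithms

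We use offset linear pieces in hidden directions, a standard device for lower bounds in minimization [14, 20, 7]. Here the clock activates the pieces window by window, and the flow accumulates a displacement along every hidden direction.

**Lemma 5.2.** For $K\ge1$ there is a convex function $\mathsf S\in C^3(\mathbb R^{K+1})$ such that:

- $\mathsf S(z+t\mathbf 1)=\mathsf S(z)+t$, and $\nabla\mathsf S$ is a probability vector;
- $\partial_k\mathsf S(z)=0$ whenever $z_k\le\max_lz_l-1$;
- its second and third derivatives, as multilinear forms in the maximum norm, are bounded by $C\log(2K)$ and $C\log^2(2K)$.

*Proof.* Take $q=\lceil4+3\log(K+1)\rceil$ and define $s=\mathsf S(z)$ by
$$\sum_kv_k^q=1,\qquad v_k=(1+z_k-s)_+ . \tag{5.1}$$
The epigraph is convex, $s\ge\max z_k$, and $\partial_k\mathsf S=v_k^{q-1}/\sum_lv_l^{q-1}$. Hölder's inequality gives $1\le\sum v_k^{q-j}\le e$ for $1\le j\le3$.

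Differentiate along a direction $b$ with $\|b\|_\infty\le1$, and put $d_k=b_k-s'$, so that $|d_k|\le2$. Then
$$s''\sum v_k^{q-1}=(q-1)\sum v_k^{q-2}d_k^2,$$
$$s'''\sum v_k^{q-1}=(q-1)(q-2)\sum v_k^{q-3}d_k^3-3(q-1)s''\sum v_k^{q-2}d_k .$$
Thus $|s''|\le Cq$ and $|s'''|\le Cq^2$. Polarization completes the proof. ∎

**Theorem 5.3.** For $\kappa\ge1$ and $n\ge n_0$, we have $1+Q_{\rm ran}\ge c\,\Phi_{\rm ran}/\log(\kappa n)$.

*Proof.* *Step 1: construction.* Choose an integer $m\ge1$ and numbers $0<a\le c_1\ell^2$ and $w\ge a/\ell$, where $c_1$ is a small constant. Put $K=Wm$ and $\rho=a/(8m)$. Let $u_{ij}$, for $1\le i\le W$ and $1\le j\le m$, be orthonormal vectors in $\mathbb R^{d-1}$. Fix a smooth convex nondecreasing function $\psi$ that vanishes on $[0,1]$ and equals $r-2$ for $r\ge3$. Define
$$z_0=w\psi(\|y\|),\qquad z_{ij}=a\bigl(3\beta_i(\xi)-1-j/m\bigr)+w\langle u_{ij},y\rangle,$$
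$$f(\xi,y)=\tfrac12(\xi-1)^2+\rho\,\mathsf S(z/\rho).$$

For small $c_1$, each piece becomes convex after adding $\frac12(\xi-1)^2$. Lemma 5.2 then shows that $f$ is convex. Near the origin $f=\frac12(\xi-1)^2$, so $\|\nabla f(0)\|=1$. For $r=1,2,3$, the $r$th derivatives of the pieces are bounded by $Cw\ell^{1-r}\le Cw^r\rho^{1-r}$. By the chain rule,
$$\operatorname{Lip}(\nabla^2f)\le C\log^2(2K)\,w^3m^2/a^2. \tag{5.2}$$

*Step 2: the flow.* The speed is at most one, so $\|y\|\le1$ and $z_0=0$ up to time one. Write $\pi=\nabla\mathsf S(z/\rho)$ and $y_{ij}=-\langle u_{ij},y\rangle$. Then $\dot y_{ij}=w\pi_{ij}\ge0$, and the stated bound on $\dot\xi$ holds for small $c_1$. Since $\pi_{ij}=0$ when $z_{ij}\le-\rho$, we always have $y_{ij}\le3a/w$.

On plateau $i$, the pieces of all other windows have weight zero. If $\pi_0>0$ at some time there, then $z_{ij}<\rho$, and hence $y_{ij}\ge a/(2w)$ for every $j$. Otherwise $\sum_jy_{ij}\ge w\ell/4$ at the end of the plateau. Consequently all $y_{ij}(1)$ are at least
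$$b=\begin{cases}w\ell/4,&\text{if }m=1\text{ and }w^2\ell\le a,\\ a/(2w),&\text{if }w^2\ell>12am.\end{cases} \tag{5.3}$$

*Step 3: information.* Draw the frame $(u_{ij})$ uniformly at random, and consider an algorithm with at most $K/2$ evaluations. Simulate it as follows. At an evaluation point $(\xi,y)$, reveal the first unrevealed vector of the window containing $\xi$, if there is one. Answer using only $z_0$ and the revealed pieces in (5.1).

Given the simulated history, each unrevealed vector is uniform on the unit sphere orthogonal to the revealed ones. So $\mathbb E\langle u_{ij},y\rangle^2\le\|y\|^2/(d-1-K)$. Put $\nu=\min\{\rho/(11w),b/4,1/2\}$. For large $d$, Chebyshev's inequality and a union bound show that, with probability at least $0.9$,
$$|\langle u_{ij},y\rangle|\le\nu\|y\|$$
at every evaluation point and at the output, for every vector not previously revealed.

On this event, each omitted piece lies more than $\rho$ below a retained one:

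- If $\|y\|>11$, it lies that far below $z_0$.
- If $\|y\|\le11$ and it belongs to another window, it is at most $-a+\rho<z_0-\rho$.
- If $\|y\|\le11$ and it belongs to the current window, it is at least $a/m-2\rho=6\rho$ below the piece just revealed.

Omitted pieces thus contribute nothing to (5.1) near the evaluation point, and the simulation agrees with the true run.

At least $K/2$ vectors remain unrevealed. If the output has $\|y\|\le2$, its error is at least $b/2$ along each of them. Otherwise its error is at least $1\ge b\sqrt K$. For some fixed frame, therefore, the error is at least $b\sqrt K/3$ with probability at least $0.9$.

*Step 4: parameters.* Put $\kappa'=c\kappa/\log^2(\kappa n)$ with small $c$. In both choices below, $\log(2K)\le C\log(\kappa n)$.

Suppose first that $\kappa'\le n^{5/2}$. Take $m=1$ and
$$\lambda=\min\{\kappa',\ell^{-5/2}\},\qquad a=\min\{c_1\ell^2,\lambda\ell^3\},\qquad w=(\lambda a^2)^{1/3}.$$
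Then $w\ge a/\ell$ and $w^2\ell\le a$, and (5.2) is at most $\kappa$. The error is at least
$$c\,w\sqrt\ell\ge c\min\{\kappa'^{1/3}W^{-11/6},\ \kappa'W^{-5/2},\ W^{-1}\}.$$
This exceeds $1/n$ for $W=\lfloor c\min\{\kappa'^{2/11}n^{6/11},(\kappa'n)^{2/5}\}\rfloor$. In this range, the minimum is comparable to $\Phi_{\rm ran}$ evaluated at $\kappa'$.

Suppose instead that $\kappa'>n^{5/2}$. Take
$$W=\lfloor cn\rfloor,\qquad m=\lfloor(\kappa'W^{-5/2})^{2/7}\rfloor,\qquad a=c_1\ell^2,\qquad w^2=13am/\ell .$$
Now (5.2) is at most $C\log^2(2K)\,m^{7/2}W^{5/2}\le\kappa$. By (5.3), $b\sqrt K/3$ is a fixed multiple of $\ell$, so it exceeds $1/n$ when the constant in $W$ is small. Moreover $K\ge c(\kappa'n)^{2/7}$, which is again comparable to $\Phi_{\rm ran}$ at $\kappa'$.

Replacing $\kappa'$ by $\kappa$ changes $\Phi_{\rm ran}$ by a factor of at most $C\log^{4/5}(\kappa n)$. ∎

**Corollary 5.4.** For convex functions satisfying (1.2), in the worst case over the dimension, and for $\kappa\ge1$ and $n\ge n_0$,
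$$\frac{c\,\Phi_{\rm det}}{\log(\kappa n)}\le1+Q_{\rm det}\le C\Phi_{\rm det}\log n,\qquad 
\frac{c\,\Phi_{\rm ran}}{\log(\kappa n)}\le1+Q_{\rm ran}\le C\Phi_{\rm ran}\log^3n .$$

*Proof.* Only the deterministic lower bound remains. Use Proposition 5.1 for $\kappa\le n^{5/2}$, and Theorem 5.3 for $\kappa>n^{5/2}$. ∎

## 6. Conclusion

We have determined, up to logarithmic factors, the deterministic and randomized cost of following a convex gradient flow with Lipschitz Hessian. The main tool is that small energy deviations make $(I+h\nabla^2f)^{-1}$ almost concave in time. This bounds the number of preconditioner updates and reduces the variance of a randomized linearized step.

The results have several limitations. They require convexity and knowledge of $M$ and $G$. They count full Hessian evaluations and ignore linear algebra, and the randomized lower bound needs large dimension. Corollary 4.3 shows that few Nyström updates suffice along backward Euler trajectories, but it does not analyze the particular update rule of [18]. The optimal cost of following the flow when each Hessian–vector product is charged separately is not determined here.
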